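# Optimal rates for random search with $k$ shrinking windows under the Wiener measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study searches for the minimum of a Brownian path that keep $k$ centers and draw each observation uniformly, either from the unit interval or from a window around a center. The window widths are deterministic and nonincreasing. If a center may be replaced only by a lower observation, the least probability of an error above $\varepsilon\le n^{-2}$ after $n$ observations has order $\min\{1,n^{-k/2}\log^{1+k/2}(1/\varepsilon)\}$. The best error in probability is therefore $\exp(-\Theta(n^{k/(k+2)}))$. With unrestricted replacement, $k$ centers achieve exactly the order that $2k$ achieve under the first rule. For the first rule without global sampling, we also show that the optimal mean error has order $n^{-(k+1)/2}$, and we characterize the log-convex width sequences that permit convergence.

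## 1. Introduction

This paper determines how fast a random search with finitely many shrinking windows can minimize a Brownian path. Calvin (1997) studied searches of $[0,1]$ that mix uniform sampling with sampling from a window around one stored point. The widths decrease according to a schedule fixed in advance, and only the center responds to the data. For each $\delta>0$ he obtained errors of order $n^{-(1-\delta)}$ in distribution.

He also found that the normalized distance from the best uniform observation to the minimizer has a limit law with infinite mean. The best point seen is thus fairly often in the wrong valley, and a window that shrinks around it may lose the minimizer. This suggests a question: *how fast may the window shrink, and what is a second, or a $k$th, center worth?*

We keep Calvin's deterministic nonincreasing widths and allow $k$ centers, managed by an arbitrary rule. A search is *descending* if a center can be overwritten only by a lower observation, and *free* if no such restriction is imposed. Put $\kappa=k/2$ for descending searches and $\kappa=k$ for free ones. We show that for large $n$ and $\varepsilon\le n^{-2}$, the least probability of an error above $\varepsilon$ has order
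$$\min\{1,\ n^{-\kappa}\log^{1+\kappa}(1/\varepsilon)\}.$$
The best error in probability is $\exp(-\Theta(n^{\kappa/(1+\kappa)}))$. One center already beats every polynomial rate, and each additional center strictly improves the exponent. The lower bounds allow the rule to use the entire history, while the algorithms attaining them store $O(k)$ numbers.

Two further results concern descending searches without global sampling. Their optimal mean error has order $n^{-(k+1)/2}$. If the widths $a_n$ start at $4$, are log-convex and tend to zero, then convergence to the minimum can have positive probability exactly when $\sum_n\log^{1+k/2}(a_n/a_{n+1})<\infty$.

Ritter (1990) showed that the best nonadaptive mean error has order $n^{-1/2}$. Without restrictions on the algorithm, Calvin, Hefter and Herzwurm (2017) attained every polynomial rate in $L_p$. Grill, Valko and Munos (2018) attained error $\varepsilon$ with probability $1-\varepsilon$ using $O(\log^2(1/\varepsilon))$ expected observations. Calvin (2007) bounded the mean error of any algorithm below by a quantity of order $\exp(-cn/\log n)$.

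The closest work on bounded memory is Calvin (1999, 2010), where compositions of random searches give polynomial rates whose degree grows with the memory. Wu and Starr (2024) analyze a bisection scheme for the Brownian bridge. Searches with one center and prescribed step distributions have been studied on regular or unimodal functions; see Zhigljavsky and Žilinskas (2008) and Dietzfelbinger, Rowe, Wegener and Woelfel (2010). We have not found a published lower bound in terms of the number of centers. Our condition on the widths is analogous to the cooling condition of Hajek (1988). Keeping one good point in each niche is an old device of evolutionary computation [De Jong (1975), Mouret and Clune (2015)].

Section 2 defines the searches, and Section 3 estimates the probability of nearly tied minima. Section 4 constructs two algorithms, and Section 5 gives the argument for the lower bounds. The main theorems are assembled in Section 6.

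## 2. Notation and the class of searches

Let $B$ be a standard Brownian motion on $[0,1]$, with minimum $B^*$ and almost surely unique minimizer $t^*$. Set $B=+\infty$ outside $[0,1]$. The *height* of a point $t$ is $B(t)-B^*$, and $\operatorname{osc}(I)=\max_IB-\min_IB$.

Fix $k\ge1$ and deterministic widths $a_1\ge a_2\ge\cdots>0$. A *$k$-center search* has $k$ registers, each holding a point called a center. Initially every register holds $0$ and is *vacant*, with value $+\infty$. Step $i$ has the following form:

> Either choose a register, with center $x$, and draw $t_i$ uniformly from $[x-a_i/2,\,x+a_i/2)$ {local step},
> or draw $t_i$ uniformly from $[0,1]$ {global step};
> Observe $B(t_i)$;
> Either discard $t_i$ or write it into one register.

Each choice may depend measurably on all points and values observed so far and on auxiliary randomness independent of $B$. The uniform draws are fresh. Every such search is called *free*. It is *descending* if $t_i$ is written only over a center of strictly larger value. With $t_0=0$, the error is
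$$\Delta_n=\min_{0\le i\le n}B(t_i)-B^*.$$

Apart from the treatment of draws outside $[0,1]$, the algorithms of Calvin (1997) are descending searches with $k=1$. So is the variant, mentioned in his final remarks, that centers the window at the best of all observations.

The rates have a simple explanation. Suppose that $m$ steps are spent while the width falls from $D$ to $D/2$. Values near $t^*$ are then resolved to about $\sqrt{D/m}$. With probability of order $m^{-k/2}$, there are $k$ other valleys at distances of order $D$ whose bottoms tie with the minimum to this precision. Since $k$ centers cannot follow $k+1$ valleys, the search may abandon the right one. Reaching error $e^{-L}$ takes of order $L$ halvings, so the risk is about $L(n/L)^{-k/2}$. A free center can walk a distance of order $mD$ in $m$ steps, and this replaces $m$ by $m^2$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $k$ and on fixed parameters such as moment exponents.

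## 3. Nearly tied minima

The *shape* of $B$ on $[u,u+D]$ is the function $s\mapsto D^{-1/2}(B(u+Ds)-B(u))$ on $[0,1]$. For a shape $f$ put
$$\alpha(f)=-\min f,\qquad \alpha'(f)=f(1)-\min f,\qquad W(f)=(1+\alpha(f))(1+\alpha'(f)).$$
By the reflection principle, $(\alpha(B),\alpha'(B))$ has density
$$\sqrt{2/\pi}\,(x+y)e^{-(x+y)^2/2},\qquad x,y>0. \tag{3.1}$$

Divide $[0,1]$ into $N$ equal cells. Let $Q$ be the cell containing $t^*$, and let $\tilde B$ be the shape of $B$ on $Q$. Let $\nu(z)$ be the number of other cells containing a point of height at most $zN^{-1/2}$.

It is familiar that each additional near tie costs a factor proportional to the tolerance; see, for instance, Dauvergne (2024). We need a version in which the tolerance depends on the path near $t^*$.

**Theorem 3.1.** *For each integer $p\ge0$ there is $C_p$ such that, for all $N$ and all measurable functionals $F,Z$ with values in $[0,\infty)$,*
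$$E\big[W(B)F(\tilde B);\ \nu(Z(\tilde B))\ge p\big]\le C_p\,E\big[W(B)F(B)Z(B)^p\big].$$

*Proof.* Let $X$ be a Brownian motion started at $x>0$, and let $\tau$ be its hitting time of $0$. With $\varphi_t$ the $N(0,t)$ density, the killed process has transition density
$$g_t(x,y)=\varphi_t(y-x)(1-e^{-2xy/t})\le xy\,t^{-3/2}. \tag{3.2}$$
Fix $z\ge0$, and call $[i-1,i]$ *low* if $X\le z$ somewhere on it. For integers $r\ge0$ put
$$f_p(x,r)=E_x\big[1+X_r/\sqrt{r+1};\ \tau>r,\ \text{at least $p$ of the first $r$ intervals are low}\big].$$
We claim that
$$f_p(x,r)\le Cz^p(1+x)(r+1)^{-1/2}. \tag{3.3}$$

For $p=0$, use $P_x(\tau>r)\le\min(1,x/\sqrt r)$ and $E_x[X_r;\tau>r]=x$. This also gives (3.3) for all $p$ when $z\ge1$. If $z<1$, then (3.1) gives
$$E_y\big[1+X_1;\ 0<\min\nolimits_{[0,1]}X\le z\big]\le Cze^{-y}.$$
Together with (3.2), this yields
$$E_x\big[1+X_i;\ \tau>i,\ [i-1,i]\text{ low}\big]\le Cz(1+x)i^{-3/2}.$$
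Apply the Markov property at the end of the first low interval. By induction on $p$,
$$f_p(x,r)\le Cz^p(1+x)\sum_{i=1}^r i^{-3/2}(r-i+1)^{-1/2},$$
which proves (3.3).

Now rescale so that the cells have length $1$, and condition on the shape $f$ on the $i$th cell. Measured from the minimum on that cell, the paths to its left and right are independent Brownian motions. They start at $\alpha(f)$ and $\alpha'(f)$ and run for times $i-1$ and $N-i$. The cell equals $Q$ exactly when both stay positive. In that case $W(B)$ is at most the product of the two weights appearing in the definition of $f_p$.

Sum over the ways of dividing $p$ low cells between the two sides, and apply (3.3) with $z=Z(f)$. The contribution of cell $i$ is at most
$$C\,(i(N-i+1))^{-1/2}\,E[W(B)F(B)Z(B)^p].$$
The coefficients have a sum bounded uniformly in $N$. □

Let $B^\circ$ be the minimum of $B$ outside the interior of $Q$. Then
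$$E\operatorname{osc}(Q)^q\le CN^{-q/2}\quad(q>0),\qquad P(B^\circ-B^*\le zN^{-1/2})\le Cz. \tag{3.4}$$
The first bound is the case $p=0$. The event in the second implies that $\nu(z)\ge1$ or $\min(\alpha(\tilde B),\alpha'(\tilde B))\le z$. These alternatives are covered by the cases $p=1$ and $p=0$, together with (3.1).

Next consider $m\ge1$ independent trials, independent of $B$. Each produces a uniform point of $[0,1]$, called a *mark*, with probability at least $\theta>0$. Let $Z(f)$ be the least value of $f-\min f$ at a mark, with $Z=\infty$ if there is no mark.

**Corollary 3.2.** *Write $Z=Z(\tilde B)$. Then $P(Z=\infty)\le e^{-\theta m}$, and for $q\ge0$ and integers $p\ge0$,*
$$E\big[W(B)Z^q;\ Z<\infty,\ \nu(Z)\ge p\big]\le Cm^{-(p+q)/2}.$$

*Proof.* Suppose that there is a mark. Then $Z(B)$ is at most the oscillation of $B$ on the smallest dyadic interval containing both $t^*$ and a mark. Given $B$, the dyadic interval of length $2^{-s-1}$ containing $t^*$ is unmarked with probability at most $\exp(-\theta m2^{-s-1})$. By (3.4), for $r>0$,
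$$E[Z(B)^{2r};\,Z(B)<\infty]\le C\sum_{s\ge0}2^{-sr}\exp(-\theta m2^{-s-1})\le Cm^{-r}.$$
Apply Theorem 3.1 conditionally on the marks, and then the Cauchy–Schwarz inequality. □

## 4. Two algorithms

In this section the cells of level $j$ are the dyadic intervals of length $2^{-j}$, and $I_j$ is the one containing $t^*$. We take $a_1\le4$. *Phase $j\ge1$* consists of the steps with $2^{2-j}<a_i\le2^{3-j}$, and $m_j$ is their number. Neither algorithm uses global steps.

**Algorithm A** (descending). At each step of phase $j$:

> Choose a register uniformly at random and draw $t$ from its window;
> If $t\notin[0,1]$, discard it;
> Else if a nonvacant center lies in the level-$j$ cell of $t$, replace that center if $B(t)$ is smaller than its value;
> Else replace a center of largest value if $B(t)$ is smaller than that value.

The nonvacant centers always lie in distinct cells of the current level, and the best point drawn so far is always retained.

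Consider a step of phase $j$ at which some center lies in $I_{j-1}$. The window of that center covers $I_{j-1}$. Call the step *marked* if the first register with a center in $I_{j-1}$ is chosen and $t$ falls in $I_{j+1}$. Given $B$ and the past, this has probability $2^{-j-1}/(ka_i)\ge1/(16k)$, and $t$ is then uniform on $I_{j+1}$. If no center lies in $I_{j-1}$, generate a fictitious mark with the same law. The marks, described by their relative positions in $I_{j+1}$, then form independent trials that are independent of $B$.

Let $y_j$ be the least height of a mark of phase $j$. Call the phase *good* if $y_j<\infty$ and at most $k$ cells of level $j+1$ contain a point of height at most $y_j$. For $m_j\ge1$ and $q\ge0$, Corollary 3.2 gives
$$P(\text{phase $j$ is not good})\le Cm_j^{-k/2}, \tag{4.1}$$
$$E[y_j^q;\ y_j<\infty,\ \text{phase $j$ is not good}]\le C2^{-jq/2}m_j^{-(k+q)/2}. \tag{4.2}$$

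**Proposition 4.1.** *Suppose that some center lies in $I_{j-1}$ throughout phase $j$, and that this phase is good. Then, from the end of phase $j$ to the end of phase $j+1$, some center in $I_j$ has height at most $y_j$.*

*Proof.* All marks of phase $j$ are actual observations. Consider the step that draws the lowest one. If $I_j$ already contains a nonvacant center, then after the step it contains one of height at most $y_j$. Otherwise the point is stored, unless $k$ other cells contain centers of height at most $y_j$. Goodness excludes this.

Later, a center in $I_j$ of height at most $y_j$ may be replaced by a lower point of its own cell, which preserves the assertion. Its only other way of disappearing is to be the highest center when a lower point arrives in an unoccupied cell. Then $k+1$ distinct cells of level $j$ or $j+1$ contain points of height at most $y_j$, again contradicting goodness. □

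The hypothesis on the centers holds for $j=1$, so the proposition propagates for as long as the phases are good.

The second algorithm lets one center serve several valleys by walking between them. Fix $m\ge2$, put $r=\lfloor\log_2m\rfloor$, and use width $a=2^{3-j}$ in phase $j$. The *regions* of phase $j$ are the cells of level $\max(j-r,0)$.

At the start of phase $j$ there are at most $2k$ *candidate* cells of level $j$, lying in at most $k$ regions. Each of these regions has its own register, whose center is within $16\cdot2^{r-j}$ of every point of the region. Initially the candidates are the two halves of $[0,1]$.

**Algorithm B** (free). In phase $j$:

> For each candidate, using the register of its region:
>
> 1. Make $256m$ draws. While the center is farther than $a/4$ from the midpoint of the candidate, store any draw that lies between the two and at least $a/8$ from the center. If the center is still farther than $a/4$ at the end, discard all future draws.
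> 2. Make $m$ further draws without moving the center. Record the lowest value found in each half of the candidate.
>
> Select the $k$ regions of phase $j+1$ with the lowest recorded values. Within them, select the $2k$ halves with the lowest recorded values as the new candidates. (Select all those with recorded values if there are fewer.)
>
> Each new region containing a candidate inherits the register of the old region containing it. If two would inherit the same register, write one draw from its window into an unused register and assign that register to the second.

We pad each phase with discarded draws to length $515km$. After successful walks, the assigned centers are within $2^{r-j}+3a/4\le16\cdot2^{r-j-1}$ of every point of their regions, as the next phase requires.

**Proposition 4.2.** *With probability at least $1-CJm^{-k}$, Algorithm B observes a point of $I_{J+1}$ during its first $J$ phases.*

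*Proof.* A walk needs at most $16\cdot2^r\le16m$ moves. Until it is complete, each draw produces a move with probability at least $1/8$. Hence a walk fails with probability at most $e^{-cm}$. After a successful walk, the window covers the candidate.

Mark the draws in item 2 for the candidate $I_j$ that fall in $I_{j+1}$. Use fictitious marks if these draws are not made. Each of the $m$ trials succeeds with probability $1/16$. Let $y_j$ be the least height of a mark.

If $I_j$ is a candidate and the walks succeed, then $I_{j+1}$ becomes a candidate unless one of the following occurs:

- $y_j=\infty$;
- more than $2k$ cells of level $j+1$ contain a point of height at most $y_j$;
- more than $k$ regions of phase $j+1$ contain such a point.

The first two events have total probability at most $Cm^{-k}$, by Corollary 3.2 with $p=2k$.

The third is possible only when $j+1>r$. Apply Theorem 3.1 to the regions, conditionally on the marks, with $p=k$. On a shape $f$, the tolerance is $2^{-r/2}Z(\tilde f)$, where $\tilde f$ is the shape of $f$ on its minimizing cell among $2^r$ equal cells. Corollary 3.2 with $p=0$ and $q=k$ bounds the resulting expectation by $C2^{-rk/2}m^{-k/2}\le Cm^{-k}$. Summing over the phases completes the proof. □

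## 5. How a search loses the minimizer

We now fix an arbitrary $k$-center search with horizon $n$. For descending searches without global steps and with $a_i\to0$, we also allow $n=\infty$, writing $\Delta_\infty=\lim\Delta_i$.

Put
$$\Lambda=3(k+1),\qquad D_j=\Lambda^{-j},\qquad w_j=D_{j+1}/(2k+2).$$
From here on, the cells of level $j$ have length $D_j$, and $I_j$ is the one containing $t^*$. A cell of level $j$ consists of $k+1$ consecutive *craters*. Each crater consists of three cells of level $j+1$: a *flank*, a *core* and another flank.

Cut a flank into $2k+2$ closed pieces of length $w_j$, numbered toward the core. The flank is a *staircase* if, for $1\le l\le k$, the maximum of $B$ on piece $2l$ is less than its minimum on piece $2l+2$. Define
$$n_j=\begin{cases}\#\{i\le n:\ a_i>w_j\}&\text{for descending searches},\\[2pt] \min\{s\ge0:\ \sum_{s<i\le n}a_i\le w_j\}&\text{for free searches},\end{cases}$$
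$$\rho_j=\sum_{i\le n_j}a_i^{-1},\qquad \mu_j=1+D_j\rho_j,\qquad \sigma(\mathcal J)=\sum_{j\in\mathcal J}\mu_j^{-k/2}.$$

**Lemma 5.1.** *Suppose that both flanks of a crater in a level-$j$ cell are staircases. Suppose also that its interior contains no center just after step $n_j$ and receives no later global step. Then no step after $n_j$ falls in the interior of its core.*

*Proof.* Trace such an observation back through the centers whose windows produced it. The chain starts at a center held just after step $n_j$ or at a later global observation, hence outside the interior of the crater. In the free case its total length is at most $w_j/2$, so it cannot cross a flank.

In the descending case each link has length at most $w_j/2$. The chain therefore visits pieces $2,4,\dots,2k+2$ of one flank in that order. This gives $k+1$ points, written into registers in order of increasing value. Two of them were written into the same register, whose value can only decrease. □

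**Lemma 5.2.** *Let $n<\infty$. Then $\mu_j\le Cn$ in the descending case and $\mu_j\le Cn^2$ in the free case. For every set $\mathcal J$ of $R$ levels,*
$$\sigma(\mathcal J)\ge cR(1+n/R)^{-\kappa}.$$

*Proof.* In the descending case,
$$\sum_jD_j\rho_j=\sum_{i\le n}\ \sum_{j:\,w_j<a_i}D_j/a_i\le Cn.$$

In the free case put $d_l=n_l-n_{l-1}$, with $n_{-1}=0$. If $d_l\ge1$, the definition of $n_l$ gives
$$(d_{l+1}+1)a_{n_l}\ge\sum_{i=n_l}^{n_{l+1}}a_i\ge w_l-w_{l+1}\ge w_l/2.$$
Consequently
$$D_j\rho_j\le C\sum_{l\le j}\Lambda^{l-j}d_l(d_{l+1}+1)\le C\sum_{l\le j}\Lambda^{l-j}(d_l+d_{l+1})^2.$$
Taking square roots and summing gives $\sum_j(D_j\rho_j)^{1/2}\le Cn$.

These estimates give the bounds on $\mu_j$. In both cases they also give $\sum_{j\in\mathcal J}\mu_j^{k/(2\kappa)}\le R+Cn$. Apply Jensen's inequality to $x\mapsto x^{-\kappa}$. □

The following construction confines all observations to a set independent of $B$. Let $U_i,V_i$ be independent uniform variables, independent of $B$ and of the auxiliary randomness. Put $G_i=a_i(\mathbb Z+U_i)$. At a local step, let $t_i$ be the unique point of $G_i$ in the chosen window. At a global step, let $t_i=V_i$. This gives the search its correct law. If it has no global steps, we omit the $V_i$.

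For a level $o$ and an integer $s\ge0$, let $\mathcal H(o,s)$ be generated by $I_o$, the path outside the interior of $I_o$, the auxiliary randomness, all the $V_i$, and $U_1,\dots,U_s$. Let $B^\circ$ be the minimum of $B$ outside the interior of $I_o$. We use three terms:

- The pair $(o,s)$ is *clean* if the interior of $I_o$ misses $G_1,\dots,G_s$ and $V_1,\dots,V_n$.
- Level $o$ is *$A$-regular* if $B\le B^\circ+A\sqrt{D_o}$ at both ends of $I_o$.
- Level $j$ is *lost* if $I_{j+1}$ is the core of a crater whose flanks are staircases and whose interior contains no center just after step $n_j$.

By independence and (3.4),
$$P((o,s)\text{ is not clean})\le D_o\Big(n+\sum_{i\le s}a_i^{-1}\Big),\qquad P(o\text{ is not $A$-regular})\le C/A. \tag{5.1}$$
The term $n$ is omitted when there are no global steps.

**Proposition 5.3.** *Let $\mathcal J$ be a finite set of levels greater than $o$. On the event that $(o,s)$ is clean and $o$ is $A$-regular, the following has conditional probability at least $c_A\min\{1,\sigma(\mathcal J)\}$ given $\mathcal H(o,s)$: for some $j\in\mathcal J$, level $j$ is lost and $\Delta_n\ge c\sqrt{D_j/\mu_j}$.*

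The idea is to hide the bottom of each of $k+1$ craters in a short interval that has not been sampled. One crater has no center, and the hidden bottom of that crater may be the lowest.

*Proof.* Write $\mathcal H=\mathcal H(o,s)$. In the probability estimates below, constants may depend on $A$. Given $\mathcal H$, the path on $I_o$ is a Brownian bridge conditioned to go below $B^\circ$. Let $P'$ be the corresponding law with this last conditioning removed. By regularity, the conditioning event has $P'$-probability at least $e^{-2A^2}$. Let $I'$ be the second of the $\Lambda$ subcells of $I_o$.

*Construction of the events.* Fix $j\in\mathcal J$, and put $N_j=4\lceil(k+1)\mu_j\rceil$ and $\eta=\eta_j=N_j^{-1/2}$. Apply Brownian scaling so that cells of level $j+1$ have length $1$. Cut each core into $N_j$ intervals of length $\eta^2$.

Choose a level-$j$ cell $I\subset I'$ and a tuple $K=(K_0,\dots,K_k)$, where $K_l$ is one of the $N_j/2$ short intervals in the middle half of the $l$th core of $I$. Let $b$ be the value of $B$ at the left end of $K_0$, minus $\eta$. Let $O(I,K)$ be the event that:

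- (a) at both ends of every $K_l$, the value of $B$ lies in $[b+\eta,b+2\eta]$;
- (b) $B>b$ on $[0,1]$ outside $K_0,\dots,K_k$;
- (c) all flanks in $I$ are staircases.

Let $Y_l$ be the event that the minimum on $K_l$ lies in $(b-3\eta,b-2\eta)$ and the minima on the other $k$ intervals lie in $(b-\eta,b)$. Let $M(K)$ be the event that $G_1,\dots,G_{n_j}$ miss the interiors of all the $K_l$. Let $\iota$ be the least index of a crater of $I$ whose interior contains no center just after step $n_j$. Such a crater exists because there are only $k$ centers. Set
$$X_j=\bigcup_{I,K}\ O(I,K)\cap M(K)\cap Y_\iota .$$
The union is disjoint, since $I$ contains $t^*$ and each $K_l$ contains the minimizer of $B$ on its core.

On $X_j$ we have $t^*\in K_\iota$, and level $j$ is lost. Cleanness, $M(K)$ and Lemma 5.1 show that no observation falls in the interior of $K_\iota$. In the original units, therefore,
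$$\Delta_n\ge\eta_j\sqrt{D_{j+1}}\ge c\sqrt{D_j/\mu_j}.$$

*First moment.* The grids $G_i$ with $i\le s$ miss the interior of $I_o$, and the later grids are independent of $B$ and $\mathcal H$. Hence $M(K)$ has conditional probability at least
$$1-(k+1)\rho_jD_{j+1}/N_j\ge3/4.$$
On $M(K)$, the index $\iota$ is determined by the randomness of the search and the path outside the interiors of the $K_l$. Given these, the paths on the $K_l$ are independent bridges under $P'$. By (a) and scaling, each $Y_l$ has conditional probability at least $c$. The events in question force the path below $B^\circ$, so
$$P(X_j\mid\mathcal H)\ge c\sum_{I,K}P'(O(I,K)). \tag{5.2}$$

Let $S=\Lambda^{j+1-o}$ be the rescaled length of $I_o$. We express $P'(O(I,K))$ as an integral of transition densities. The variables are $b$ and the values of $B-b$ at the subcell ends in $I$ and at the ends of the $K_l$. The value of $B-b$ at the left end of $K_0$ is fixed at $\eta$. Restrict $B^\circ-b$ to $[\sqrt S,2\sqrt S]$, and restrict $B-b$ to $[1,2]$ at all subcell ends in $I$. The factors have the following lower bounds.

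- The range of $b$ contributes $\sqrt S$, and the normalization of the bridge contributes at least $\sqrt S$.
- Each of the two stretches between $I$ and the ends of $I_o$ has length in $[S/\Lambda,S]$. By (3.2) and regularity, each contributes at least $c/S$.
- Each flank contributes at least $c$. Indeed, being a positive staircase is an open condition, satisfied by some continuous path with any prescribed end values in $[1,2]$. The support theorem for the Brownian bridge and compactness give a uniform bound.
- In each core, the two stretches outside $K_l$ contribute at least $c\eta$ each, by (3.2). The transition across $K_l$ contributes at least $c/\eta$, and integration over the two end values contributes $\eta^2$. The total is $c\eta^3$, except for $K_0$, where one end value is fixed and the total is $c\eta^2$.

Thus $P'(O(I,K))\ge cS^{-1}\eta^{3k+2}$. There are $S/\Lambda^2$ choices of $I$ and $(2\eta^2)^{-(k+1)}$ choices of $K$. From (5.2),
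$$P(X_j\mid\mathcal H)\ge c\eta_j^k. \tag{5.3}$$

*Second moment.* Return to the original units, and consider the level-$j$ cell containing the minimizer of $B$ on $I'$. Let $T_j$ be the event that, besides its minimizing subcell, it has $k$ subcells whose minima are within $3\eta_j\sqrt{D_{j+1}}$ of $\min_{I'}B$. Then $X_j\subset T_j$, and $T_j$ depends only on the shape on $I'$.

Under $P'$, this shape has density at most $(1-1/\Lambda)^{-1/2}e^{A^2/2}$ with respect to Wiener measure. Its density given $\mathcal H$ is therefore bounded as well. Under Wiener measure, Theorem 3.1 gives
$$E[W;\,T_j]\le C\eta_j^k.$$
If $i<j$, then $T_j$ is an event of the same kind for the shape on the minimizing cell of level $i+1$. Apply Theorem 3.1 at that level, with $Z=3\eta_i$, $p=k$ and $F$ the indicator of this event. The preceding display then gives $P(T_i\cap T_j)\le C\eta_i^k\eta_j^k$.

Since $\eta_j^k$ is comparable to $\mu_j^{-k/2}$, the sum $\sum_{j\in\mathcal J}1_{X_j}$ has conditional mean at least $c\sigma(\mathcal J)$ by (5.3). Its conditional second moment is at most $C(\sigma(\mathcal J)+\sigma(\mathcal J)^2)$. The Cauchy–Schwarz inequality finishes the proof. □

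Repeating this argument on separated groups of levels makes the failure probability close to one.

**Proposition 5.4.** *For all $\gamma,\sigma_0>0$ there is an integer $M$, independent of the search, with the following property. Let*
$$o_1<\mathcal J_1<o_2<\dots<\mathcal J_M<o_{M+1}$$
*be levels and finite sets of levels with $\sigma(\mathcal J_r)\ge\sigma_0$. Put $s_1=0$ and $s_{r+1}=n_{\max\mathcal J_r}$. Suppose that all the pairs $(o_r,s_r)$ are clean with probability at least $1-\gamma$. Then, with probability at least $1-3\gamma$, no observation falls in the interior of $I_{o_{M+1}}$.*

*Proof.* By (5.1) and Markov's inequality, we can choose $A$, independently of $M$, so that with probability at least $1-\gamma$ at least half of $o_1,\dots,o_M$ are $A$-regular.

The fields $\mathcal H_r=\mathcal H(o_r,s_r)$ increase. Let $\Omega_r\in\mathcal H_r$ be the event that $(o_r,s_r)$ is clean and $o_r$ is $A$-regular. Let $E_r$ be the event that some level in $\mathcal J_r$ is lost or $(o_{r+1},s_{r+1})$ is not clean. When that pair is clean, the first $s_{r+1}$ steps do not inspect the interior of $I_{o_{r+1}}$. Hence $E_r\in\mathcal H_{r+1}$.

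Proposition 5.3 gives $P(E_r\mid\mathcal H_r)\ge\beta1_{\Omega_r}$ for some $\beta\in(0,1)$ depending only on $k$, $A$ and $\sigma_0$. Therefore
$$E\prod_{r=1}^M1_{E_r^c}(1-\beta)^{-1_{\Omega_r}}\le1.$$
Choose $M$ with $(1-\beta)^{M/2}\le\gamma$. With probability at least $1-3\gamma$, all pairs are then clean and some level $j$ in some $\mathcal J_r$ is lost. The steps up to $n_j$ miss the interior of $I_{o_{r+1}}$ by cleanness, and the later steps miss it by Lemma 5.1. □

## 6. Optimal rates

Recall that $\kappa=k/2$ for descending searches and $\kappa=k$ for free searches. In the next theorem, infima and suprema range over all $k$-center searches of the given type, including their widths. Global steps are allowed.

**Theorem 6.1.** *There are $c,C,n_0$, depending only on $k$, such that for $n\ge n_0$, $0<\varepsilon\le n^{-2}$ and $L=\log(1/\varepsilon)$,*
$$c\min\{1,L^{1+\kappa}n^{-\kappa}\}\le\inf P(\Delta_n>\varepsilon)\le C\min\{1,L^{1+\kappa}n^{-\kappa}\}.$$
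*Moreover,*
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup P\big(\Delta_n\le\exp(-xn^{\kappa/(1+\kappa)})\big)=0.$$

*Proof.* For the upper bound take $J=\lceil2\log_2(n^k/\varepsilon)\rceil\le CL$. Run Algorithm A with $J$ phases of $m=\lfloor n/J\rfloor$ steps, or Algorithm B with $m=\lfloor n/(515kJ)\rfloor$. Discard any remaining draws. If $m<2$, the bound is trivial.

Otherwise, by (4.1) and Propositions 4.1 and 4.2, the dyadic cell of level $J$ containing $t^*$ receives an observation except with probability $CJm^{-\kappa}$. By (3.4), the oscillation on that cell exceeds $\varepsilon$ with probability at most $Cn^{-k}$. This proves the upper bound.

For the lower bound, let $o$ be the least level with $nD_o\le1/4$, and take $s=0$. By (5.1), for a fixed large $A$, the conditions of Proposition 5.3 hold with probability at least $1/2$. Let $\mathcal J$ consist of the levels $j>o$ with $D_j\ge C'n^2\varepsilon^2$. By Lemma 5.2, we can choose $C'$ so that the error in Proposition 5.3 exceeds $\varepsilon$ at all these levels.

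Since $L\ge2\log n$, the number of these levels is comparable to $L$ for large $n$. Lemma 5.2 gives $\sigma(\mathcal J)\ge c\min\{L,L^{1+\kappa}n^{-\kappa}\}$, and Proposition 5.3 proves the lower bound.

For the last assertion, put $R=\lceil n^{\kappa/(1+\kappa)}\rceil$ and $h=\lceil3\log_\Lambda n\rceil$. By Lemma 5.2, any $R$ levels have $\sigma\ge\sigma_0$, with $\sigma_0>0$ depending only on $k$. Given $\gamma>0$, take $M$ from Proposition 5.4. Let $o_1=h$, let $\mathcal J_r$ be the $R$ levels following $o_r$, and put $o_{r+1}=o_r+R+h$.

By (5.1) and Lemma 5.2, each pair fails to be clean with probability at most $C/n$. For large $n$, Proposition 5.4 and (3.4) therefore give
$$P\big(\Delta_n\ge c\gamma\Lambda^{-o_{M+1}/2}\big)\ge1-4\gamma,$$
uniformly over all searches. Since $o_{M+1}\le2(M+1)R$ for large $n$, the assertion follows. □

In particular, an error of at most $\exp(-xn^{\kappa/(1+\kappa)})$ is attainable for large $n$ with probability at least $1-Cx^{1+\kappa}$. The mean error is much larger, because it is dominated by rare failures at the coarsest levels.

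**Theorem 6.2.** *Let $q>0$. Over descending $k$-center searches without global steps,*
$$cn^{-(k+q)/2}\le\inf E\Delta_n^q\le Cn^{-(k+q)/2}.$$
*If global steps are allowed, every descending $k$-center search still satisfies $E\Delta_n^q\ge cn^{-k/2-q}$.*

*Proof.* Without global steps, apply Proposition 5.3 with $o=s=0$ and $\mathcal J=\{1\}$. Since $\mu_1\le Cn$, we obtain $P(\Delta_n\ge cn^{-1/2})\ge cn^{-k/2}$. With global steps, take the least $o$ with $nD_o\le1/4$, and $\mathcal J=\{o+1\}$. This gives $P(\Delta_n\ge c/n)\ge cn^{-k/2}$.

For the upper bound we may assume $n\ge2$. Run Algorithm A with $J=\lfloor\sqrt{n/2}\rfloor$ phases and $m_j=\lfloor n/(2j^2)\rfloor$, discarding any remaining draws. Use the dyadic notation of Section 4.

Suppose that $j$ is the first phase that is not good. Its marks are actual observations, so $\Delta_n\le y_j$. If $y_j=\infty$, an event independent of $B$ with probability at most $e^{-cm_j}$, we use $\Delta_n\le\operatorname{osc}(I_{j-1})$ instead. If all phases are good, then $\Delta_n\le\operatorname{osc}(I_J)$. By (3.4) and (4.2),
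$$E\Delta_n^q\le C\sum_{j\le J}2^{-jq/2}m_j^{-(k+q)/2}+C2^{-Jq/2}\le Cn^{-(k+q)/2}.\qquad\square$$

Finally we consider searches that run forever with one sequence of widths.

**Theorem 6.3.** *Suppose that $a_1=4$, $a_n\downarrow0$, and $\lambda_n=\log(a_n/a_{n+1})$ is nonincreasing.*

*(i) If $\sum\lambda_n^{1+k/2}=\infty$, every descending $k$-center search with these widths and no global steps has $\lim\Delta_n>0$ almost surely.*

*(ii) If $\sum\lambda_n^{1+k/2}<\infty$, Algorithm A satisfies $\Delta_n=o(\sqrt{a_n})$ with positive probability.*

*Proof.* Put $u_i=\log(4/a_i)$, and let $\lambda(u)=\lambda_i$ on $[u_i,u_{i+1})$. The function $\lambda$ is nonincreasing, and the series equals $\int_0^\infty\lambda(u)^{k/2}\,du$.

(i) Let $v_j=\log(4/w_j)$, and choose $i$ with $v_j\in(u_i,u_{i+1}]$. Then
$$w_j\rho_j=\sum_{l\le i}e^{u_l-v_j}\le\sum_{d\ge0}e^{-d\lambda_i}\le1+1/\lambda(v_j).$$
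The $v_j$ form an arithmetic progression, so $\sum_j\mu_j^{-k/2}=\infty$.

Given $\gamma>0$, we can therefore choose the sets in Proposition 5.4 successively, with $\sigma(\mathcal J_r)\ge1$. By (5.1), taking each $o_{r+1}$ large enough ensures the cleanness hypothesis. With probability at least $1-3\gamma$, a neighborhood of $t^*$ is then never sampled. Since the minimizer is unique, $\lim\Delta_n>0$ on that event. Let $\gamma\downarrow0$.

(ii) Use the dyadic notation of Section 4. We have $m_j\ge\lfloor\log2/\lambda((j-1)\log2)\rfloor$, so $m_j^{-k/2}$ is summable over large $j$. By (4.1), there is $j_0\ge1$ such that all phases after $j_0$ are good with probability at least $1/2$.

Given $B$, there is almost surely positive probability that $B(t_1)$ is smaller than every value outside $I_{j_0}$. This event is conditionally independent of the marks of the phases after $j_0$. When it occurs, the best center remains in $I_{j_0}$ forever.

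With positive probability, Proposition 4.1 therefore applies to every $j>j_0$, and $\Delta_n\le y_j$ throughout phase $j+1$. For each $z>0$, Corollary 3.2 gives $P(2^{j/2}y_j>z)\le C_zm_j^{-k/2}$. By the Borel–Cantelli lemma, $2^{j/2}y_j\to0$ almost surely, which proves (ii). □

For example, with $a_n=4\exp(1-n^\gamma)$ and $0<\gamma\le1$, a descending search without global steps can converge with positive probability exactly when $\gamma<k/(k+2)$.

## 7. Final remarks

The lower bounds place no limit on computation or on the information used to manage the centers. They do use that the widths are deterministic and nonincreasing, and that local observations are uniform in their windows. They make no assertion about searches that adapt their widths or interleave several sequences of widths. They also do not settle Calvin's question about the best rate of an arbitrary Markovian algorithm.

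All constants depend on $k$, and we have not identified them. It would be of interest to know whether the optimal probability of an error at most $\exp(-xn^{\kappa/(1+\kappa)})$ converges as $n\to\infty$. We have also left open the exact order of the mean error for free searches, and for descending searches with global steps.
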